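\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\numberwithin{equation}{section}
\begin{document}

\title{Simultaneous decoders for entanglement-assisted classical communication with unknown channels and dishonest senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Wilde constructed a simultaneous decoder for entanglement-assisted classical communication over a two-sender quantum multiple access channel, and Sen's tilting method gives one for more senders. These decoders assume that the channel is known and that every sender follows the protocol. We remove both assumptions for finite-dimensional memoryless channels with any fixed number of senders, provided that each sender shares a short private key with the receiver. The dishonest senders may collude, entangle their inputs across channel uses, and read the environment of earlier uses. They have no other access to the systems or keys of the honest parties. We first show how to merge incompatible measurements whose outcomes can be verified. It follows that every code of blocklength $n$ and bounded rates, after giving up $O(\log n)$ bits per sender, has a single decoder whose error probability for each honest sender is at most $1/n$ above the best worst-case error of a receiver who is told the channel and the honest set and decodes only that sender. We then construct one code and one decoder, independent of the channel and of the shared states, that recover every group of honest senders whose rates satisfy the Xu--Wilde inequalities, with a fixed margin, at the worst single-use input of the dishonest senders. The error is exponentially small and the key rate is arbitrarily small. Finally, we determine the capacity region against attacks that ignore the environment. Our formula is regularized in general. It is single-letter for channels with classical inputs, and for every known quantum channel when any set of senders may be dishonest.
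\end{abstract}

A receiver who shares entanglement with a sender can obtain classical information from her at a rate equal to the quantum mutual information of their channel~\cite{BSST}. Hsieh, Devetak, and Winter extended this theorem to a channel $\mathcal{N}^{A'B'\to C}$ with two senders~\cite{HDW}. If the senders share copies of pure states $\phi^{AA'}$ and $\psi^{BB'}$ with the receiver, then they can communicate at all rates in the pentagon
\[
R_1\le I(A;C|B)_\rho,\qquad R_2\le I(B;C|A)_\rho,\qquad R_1+R_2\le I(AB;C)_\rho,
\]
where $\rho=\mathcal{N}(\phi\otimes\psi)$. That proof decodes one sender after the other and time-shares between the corners. Xu and Wilde showed that a single measurement for the pair of messages, a \emph{simultaneous decoder}, reaches every point of the pentagon directly~\cite[Theorem~4]{XW}. They left the case of three senders open. Sen resolved the general simultaneous decoding problem by tilting subspaces~\cite{Sen1,Sen2}, and Wilde recently gave a self-contained treatment that covers entanglement-assisted communication with any fixed number of senders~\cite{W26}.

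Two assumptions remain in these theorems: the channel is known, and every sender runs her prescribed encoder. The first has been removed for a single sender~\cite{Hay,BGW,BJK} and for two senders with classical inputs~\cite{HC}. An outside jammer with quantum inputs has also been treated for a single sender~\cite{BDNW,Bel}.

The second assumption raises a specifically quantum difficulty. Suppose that an unknown set of senders is dishonest, or \emph{Byzantine}, and that the messages of the others must still get through. For classical channels with private keys, Sangwan \textit{et al}.~found the capacity region~\cite{SBDP}. A classical receiver can copy the output and run a separate decoder for each sender. The usual quantum substitute for copying is the gentle measurement lemma, which requires each outcome to be nearly certain. A dishonest sender can make her own outcome random, for instance by superposing her codewords, and the attempt to decode her may then destroy the other messages. Cai and Deppe introduced this problem for classical-quantum channels and derived achievable rates~\cite{CD}. A recent survey explains that the order of decoding matters there, and that the standard simultaneous decoders do not avoid the difficulty~\cite{CDS}. We are not aware of an earlier determination of the capacity region.

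This paper removes both assumptions with one measurement, at the price of a short private key for each sender. There are four results:

\begin{enumerate}
\item A procedure that merges incompatible measurements whose outcomes can be verified.
\item A decoder for an arbitrary code that is nearly optimal for all senders, channels, and sets of honest senders at once.
\item A strengthening of the Xu--Wilde theorem to unknown channels and dishonest senders.
\item Capacity regions in the presence of dishonest senders.
\end{enumerate}

The merging procedure (Theorem~\ref{thm:merge}) builds on quantum rewinding. It uses the alternating projections of Marriott and Watrous~\cite{MW}, the state repair of Chiesa \textit{et al}.~\cite{CMSZ}, Unruh's observation that a unique valid answer can be read without disturbance~\cite{Unr}, and the averaging of tests in the quantum OR bound~\cite{HLM}. Our setting has the added feature that answers are unique only for an unknown subset of the measurements. The known cost of repair grows with the number of outcomes, which is exponential for a message. We therefore read answers one bit at a time and repair after each bit.

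The second result (Theorem~\ref{thm:tag} and Corollary~\ref{cor:opt}) makes messages verifiable by attaching authentication tags~\cite{WC}. With $O(\log n)$ bits of tag and key, the receiver serves each honest sender almost as well as if he knew the channel and the honest set and cared about her alone. The classical precedents are the merged decoders of Feder and Lapidoth~\cite{FL} and Langberg's use of a short key to select from a list~\cite{Lan}. An example shows that the statement is false without any overhead.

The third result (Theorem~\ref{thm:main}) is our main theorem. The senders encode by permuting their shares of the entanglement. For every channel, the same decoder recovers every group of honest senders that satisfies the multiple access inequalities, with a fixed margin, at the worst single-use input of the dishonest senders. With high probability, any other honest message is either recovered or declared erased. Two honest senders give back the pentagon above.

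The last section shows that these rates, after regularization, are optimal against attacks that ignore the environment, and it gives two single-letter cases. In particular, for a known channel on which anyone may be dishonest, all senders can simultaneously attain the capacities that each would have if the others were known to be jamming her.

All systems are finite-dimensional, the number $k$ of senders is fixed, and logarithms are binary. We write $[k]=\{1,\dots,k\}$, $R(S)=\sum_{j\in S}R_j$, and $A_S$ for the systems $A_j$ with $j\in S$. We make no claim of computational efficiency.

\section{Merging Argument for Measurements with Verifiable Outcomes}

Suppose that we hold one copy of an unknown state and wish to learn $k$ strings from it. For the $j$th string we have $K$ candidate measurements and a set $V_j$ of acceptable answers. A \emph{query} to $V_j$ is a possibly controlled use of the unitary that flips an answer qubit exactly when a given register holds an element of $V_j$. In the application, $V_j$ behaves as a singleton when sender $j$ is honest. The procedure is not told which sets are singletons.

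\begin{theorem}[Merging]\label{thm:merge}
For each $k$ there is a constant $\gamma_k$ with the following property. Let $b,K\ge1$ and $0<\eta<1$, and let $D_{j,i}$, for $j\in[k]$ and $i\in[K]$, be POVMs on one system with outcomes in $\{0,1\}^b$. There is a procedure that receives one copy of a state $\rho$, makes at most $(2bK/\eta)^{\gamma_k}$ queries to sets $V_1,\dots,V_k\subseteq\{0,1\}^b$, and outputs $z_j\in V_j\cup\{\bot\}$ for each $j$. The procedure does not depend on $\rho$ or on the sets. For every $j$ such that $V_j$ is a singleton,
\begin{equation}
\Pr\{z_j=\bot\}\le\min_i\Pr\{\text{the outcome of }D_{j,i}\text{ on }\rho\text{ is not in }V_j\}+\eta. \label{eq:merge}
\end{equation}
\end{theorem}

\begin{proof}
We use induction on $k$. For $k=0$ there is nothing to do.

\emph{The projectors.} Take the procedure for the indices $1,\dots,k-1$ with accuracy $\eta/2$. After deferring its measurements, it consists of a unitary circuit $W$ with $q$ queries, acting on the system and some work registers, followed by a reading of $k-1$ output registers. For $S\subseteq[k-1]$, let $F_S$ project onto those values of the output registers for which $S$ is exactly the set of $j$ whose register lies in $V_j$. Put $\Pi_S=W^\dagger F_SW$. These projectors sum to the identity.

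Adjoin further ancillas so that each $D_{k,i}$ becomes a projective measurement $\{D_i^w\}_w$, and let $\tilde\rho$ be $\rho$ together with the initialized work registers and ancillas. Finally, adjoin an index register in the state $\ket{+}=K^{-1/2}\sum_i\ket{i}$. For $r\in[b]$ and $x\in\{0,1\}$, define
\begin{equation}
Q_i=\sum_{w\in V_k}D_i^w,\qquad Q=\sum_iQ_i\otimes\proj{i},\qquad Q^{r,x}=\sum_i\ \sum_{w\in V_k:\,w_r=x}D_i^w\otimes\proj{i}.
\end{equation}
Thus $Q=Q^{r,0}+Q^{r,1}$ for every $r$.

\emph{The procedure.} Set
\begin{equation}
\theta=\frac{\eta^2}{81\cdot2^kK},\qquad N_1=\left\lceil\theta^{-1}\ln(3b/\eta)\right\rceil,\qquad N_2=\left\lceil3bN_1/\eta\right\rceil .
\end{equation}
\begin{enumerate}
\item Measure $\{\Pi_S\}_S$. Call the outcome $S$ and put $\Pi=\Pi_S\otimes\proj{+}$.
\item For each $r\in[b]$, perform the following \emph{excursion} $N_1$ times. Measure $\{Q^{r,0},Q^{r,1},I-Q\}$ and let $P$ be the projector of the outcome. If the outcome is $Q^{r,x}$, record $x$ as the $r$th bit of a string $z$, overwriting any earlier value. Then measure $\{\Pi,I-\Pi\}$. While the result is $I-\Pi$, retry by measuring $\{P,I-P\}$ followed by $\{\Pi,I-\Pi\}$. If $N_2$ retries all fail, abort and output $\bot$ for every index.
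\item Apply $W$ and read the output registers. For $j<k$, output the $j$th register if $j\in S$ and $\bot$ otherwise. Output $z_k=z$ if all $b$ bits were recorded and a query confirms that $z\in V_k$. Otherwise output $z_k=\bot$.
\end{enumerate}
Each measurement in Steps~1 and~2 can be implemented with at most $2q+2k$ queries, by computing and uncomputing the relevant membership bits. There are at most $1+bN_1(2N_2+2)$ of them, and idle steps make their schedule fixed. Since $q\le(4bK/\eta)^{\gamma_{k-1}}$, the query bound follows for a suitable $\gamma_k$.

\emph{Aborts are rare.} By Jordan's lemma, two projectors $\Pi$ and $P$ split the space into orthogonal invariant blocks of dimension at most two, on each of which both have rank at most one. If a block contains a unit vector $e$ in the range of $\Pi$, call $p=\langle e|P|e\rangle$ its \emph{overlap}. These vectors form an eigenbasis of $\Pi P\Pi$ on the range of $\Pi$. Products of $\Pi$, $P$, and their complements preserve the blocks. For a state $\sigma$ supported on the range of $\Pi$, the probability of a sequence of such outcomes is therefore the average of its probabilities for the vectors $e$, with weights $\langle e|\sigma|e\rangle$.

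Every excursion starts in the range of $\Pi$. Fix one of the three possible first outcomes $P$, and start from a vector $e$ of overlap $p$. The outcome $P$ followed by $I-\Pi$ has probability $p(1-p)$, and it leaves the vector of the block orthogonal to $e$. From there, a retry succeeds with probability $2p(1-p)$ and otherwise returns to the same vector. Hence the probability of this first outcome followed by an abort is
\begin{equation}
p(1-p)\bigl(1-2p(1-p)\bigr)^{N_2}\le\max_{y\ge0}\ y\exp(-2yN_2)\le\frac{1}{3N_2}.
\end{equation}
Summing over the three outcomes and the $bN_1$ excursions, the procedure aborts with probability at most $bN_1/N_2\le\eta/3$. This holds for arbitrary sets $V_j$.

\emph{The indices $j<k$.} If there is no abort, Step~3 starts in the range of $\Pi$. Its output therefore lies in $V_j$ for every $j\in S$. The probability that $j\notin S$ equals the probability that the previous procedure outputs $\bot$ for index $j$ on $\rho$. So (\ref{eq:merge}) holds for $j<k$, with $\eta/2+\eta/3$ in place of $\eta$.

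\emph{The index $k$.} Suppose that $V_k=\{v\}$. Then $Q^{r,v_r}=Q$ and $Q^{r,1-v_r}=0$, so every recorded bit is correct. Moreover, all measurements in Step~2 preserve the Jordan blocks of the single pair $(\Pi,Q)$. In a block of overlap $p$, every excursion starts from the same vector and records a bit with probability $p$. If $p>\theta$, the probability of finishing Step~2 with a missing bit is at most $b(1-\theta)^{N_1}\le\eta/3$.

It remains to bound the weight of the blocks with $p\le\theta$. Put $\bar Q=K^{-1}\sum_iQ_i$, so that $\Pi Q\Pi=\Pi_S\bar Q\Pi_S\otimes\proj{+}$. Let $E_S$ project onto the eigenvectors of $\Pi_S\bar Q\Pi_S$ that lie in the range of $\Pi_S$ and have eigenvalue at most $\theta$. Then $E=\sum_SE_S$ is a projector, and the weight in question is $\Tr\{E\tilde\rho\}$. For every $i$ we have $Q_i\le K\bar Q$, and so
\begin{equation}
\|Q_iEQ_i\|\le\sum_S\|E_SQ_iE_S\|\le2^kK\theta=(\eta/9)^2 .
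\end{equation}
Let $\epsilon_i=\Tr\{(I-Q_i)\tilde\rho\}$, which is the probability that $D_{k,i}$ does not return $v$. Then
\begin{equation}
\sqrt{\Tr\{E\tilde\rho\}}\le\bigl\|E(I-Q_i)\sqrt{\tilde\rho}\bigr\|_2+\bigl\|EQ_i\sqrt{\tilde\rho}\bigr\|_2\le\sqrt{\epsilon_i}+\eta/9,
\end{equation}
and hence $\Tr\{E\tilde\rho\}\le\epsilon_i+\eta/3$. Adding the bounds for an abort and for a missing bit proves (\ref{eq:merge}) for $j=k$.
\end{proof}

\section{A Simultaneous Decoder for an Arbitrary Code}\label{sec:model}

We now describe the communication model. A channel $\mathcal{N}$ maps $A'_1\cdots A'_k$ to $C$. We fix an isometric extension $U_{\mathcal N}$ whose environment $E$ has dimension $\dim C\prod_j\dim A'_j$. In a \emph{code} of blocklength $n$, each sender shares a bipartite state with the receiver, and these states are independent. They may include \emph{private keys}, which are uniformly random strings held by one sender and the receiver. To transmit a word $w_j\in\{0,1\}^{b_j}$, sender $j$ applies a channel depending on $w_j$ to her share and obtains her $n$ inputs. The receiver measures $C^n$ together with his shares.

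The senders in a set $L\subseteq[k]$ are \emph{honest}. The others carry out an \emph{attack}, as follows. They pool their shares in a quantum memory. Before each channel use, they apply an arbitrary operation to the memory to produce their inputs for that use. After the use, they add its environment $E$ to the memory. They have no other access to the systems or keys of the honest senders and the receiver. An attack is \emph{oblivious} if it discards the environments. An outside jammer can be modeled as one more sender who is never honest.

For a POVM $D$ on the receiver's systems and $j\in L$, define
\begin{equation}
e(D;\mathcal{N},L,j)=\sup\Pr\{\text{the outcome of }D\text{ is not }w_j\},
\end{equation}
where the supremum is over all words of the honest senders and all attacks. In particular, the attack may depend on the words.

Given a code and an integer $s\ge1$, we form the \emph{tagged code} as follows. A sender with $b_j>s$ receives an additional private key $(a_j,a'_j)\in\mathbb{F}_{2^s}^2$. Her message $m_j$ has $b_j-s$ bits. She pads it with zeros, splits it into blocks $m_j^{(1)},m_j^{(2)},\ldots\in\mathbb{F}_{2^s}$, and transmits the word
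\begin{equation}
w_j=\bigl(m_j,h_j(m_j)\bigr),\qquad h_j(m)=a'_j+\sum_{i\ge1}m^{(i)}a_j^i .
\end{equation}
A sender with $b_j\le s$ has only one message. She transmits a fixed word, and the receiver always outputs her message. In general, the receiver's output $\hat m_j$ is either a message or the erasure symbol $\bot$.

\begin{theorem}[Merging Decoders]\label{thm:tag}
There is a constant $\gamma$, depending only on $k$, with the following property. Consider a code with word lengths at most $b$, where $b\ge1$, and POVMs $D_{j,1},\dots,D_{j,K}$ that estimate the word of sender $j$, for each $j$. Let $0<\eta<1$ and $s\ge\gamma\log(2bK/\eta)$. Then the tagged code has a decoder, depending only on these POVMs and parameters, such that for every channel $\mathcal N$, honest set $L$, attack, choice of messages, and $j\in L$,
\begin{align}
\Pr\{\hat m_j\ne m_j\}&\le\min_ie(D_{j,i};\mathcal{N},L,j)+\eta,\label{eq:tag1}\\
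\Pr\{\hat m_j\notin\{m_j,\bot\}\}&\le\eta.\label{eq:tag2}
\end{align}
\end{theorem}

\begin{proof}
Only the senders with $b_j>s$ need to be decoded. Pad their words to length $b$, and let $V_j$ be the set of words $(m,h_j(m))$. The receiver runs the procedure of Theorem~\ref{thm:merge} with accuracy $\eta/2$, using the additional keys only to answer its queries. He outputs the message part of $z_j$, or $\bot$ if $z_j=\bot$. The number of queries is $q\le(4bK/\eta)^{O(1)}$, with a constant depending only on $k$.

Condition on the additional keys of the dishonest senders and on the tags $h_j(m_j)$ of the honest senders. The state $\rho$ given to the procedure is then fixed. It is the state produced by the original code with certain words $w_j$ and a certain attack. Because $a'_j$ is uniform, the elements $a_j$ with $j\in L$ remain independent and uniform. A word $(m,t)\ne w_j$ belongs to $V_j$ only if $m\ne m_j$ and
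\begin{equation}
\sum_{i\ge1}\bigl(m^{(i)}-m_j^{(i)}\bigr)a_j^i=t-h_j(m_j).
\end{equation}
The left side is a nonconstant polynomial in $a_j$ of degree at most $b$, so this has probability at most $\beta=b2^{-s}$.

Consider an \emph{ideal run} in which $V_j$ is replaced by $\{w_j\}$ for every honest $j$. By Theorem~\ref{thm:merge}, the ideal run satisfies (\ref{eq:tag1}) with $\eta/2$ in place of $\eta$, and it never outputs a wrong message for an honest sender.

We compare the two runs by the hybrid argument of Ref.~\cite{BBBV}. Purify $\rho$ and the procedure, and let $\psi_t$ be the state of the ideal run before query $t$. This vector does not depend on the honest $a_j$. The real and ideal query operators $O_t$ and $O_t^*$ agree for a dishonest sender, and for an honest sender $j$ they differ only on words in $V_j\setminus\{w_j\}$. Hence $\mathbb{E}\|(O_t-O_t^*)\psi_t\|^2\le4\beta$. Telescoping shows that the two final vectors are at distance at most $\sum_t\|(O_t-O_t^*)\psi_t\|$, whose expectation is at most $2q\sqrt\beta$. The probability of any event thus changes by at most $2q\sqrt\beta$, and this is at most $\eta/2$ when $\gamma$ is large enough.
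\end{proof}

Since the tag length is logarithmic in $K$, the list can contain a nearly optimal measurement for every channel.

\begin{corollary}[One Decoder for All Senders and Channels]\label{cor:opt}
There is a constant $\gamma'$, depending only on $k$ and the input and output dimensions of one channel use, with the following property. For any code of blocklength $n$ with word lengths at most $b$, where $b\ge1$, any $0<\eta<1$, and any $s\ge\gamma'\log(2nb/\eta)$, the tagged code has a decoder such that
\begin{equation}
\Pr\{\hat m_j\ne m_j\}\le\inf_De(D;\mathcal{N},L,j)+\eta
\end{equation}
for every channel $\mathcal N$ of these dimensions, honest set $L$, attack, choice of messages, and $j\in L$.
\end{corollary}

\begin{proof}
Let $d$ be the number of matrix entries of $U_{\mathcal N}$. By the usual volume bound, the isometries have a net of radius $\eta/(8n)$ in operator norm with at most $(1+16n/\eta)^{2d}$ elements. Replacing $U_{\mathcal N}$ by a nearest net point in all $n$ uses changes the purified final state by at most $\eta/8$, for any attack. It therefore changes $e(D;\mathcal N,L,j)$ by at most $\eta/8$.

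For each net point and each $L$ containing $j$, put on the list of sender $j$ a POVM that is within $\eta/4$ of the infimum. The best POVM on the list is then within $\eta/2$ of the infimum for every $\mathcal N$ and $L$. Apply Theorem~\ref{thm:tag} with accuracy $\eta/2$.
\end{proof}

For $b=O(n)$ and $\eta=1/n$, the tags and the additional keys have $O(\log n)$ bits.

\subsection{Some Overhead Is Necessary}

Consider two senders with classical inputs in $\{0,1,*\}$. If both inputs are bits, the receiver gets both of them in orthogonal flag states. On input $(x,*)$ he gets a qubit in the state $\ket{x}$, and on input $(*,y)$ he gets the same qubit in the Hadamard-basis state $\ket{\tilde y}$. The qubit subspace is orthogonal to the flags, and $(*,*)$ produces one more flag.

Let each sender transmit $n$ uncoded bits. For each sender there is a measurement that recovers her bits perfectly, whatever the other does. Now suppose that one of them, unknown to the receiver, sends $*$ in every use. For any POVM $\{\Lambda_{x,y}\}$ on the $n$ qubits, the average success probabilities in the two cases add up to
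\begin{equation}
2^{-n}\sum_{x,y\in\{0,1\}^n}\Tr\bigl\{\Lambda_{x,y}\bigl(\proj{x}+\proj{\tilde y}\bigr)\bigr\}\le1+2^{-n/2},
\end{equation}
because $\|\proj{x}+\proj{\tilde y}\|=1+2^{-n/2}$. In one of the two cases, the honest sender suffers an error probability of at least $(1-2^{-n/2})/2$. Corollary~\ref{cor:opt} reduces it to $1/n$ at a cost of $O(\log n)$ bits.

\section{Packing Argument for Any Number of Senders}

We need good measurements to put on the lists in Theorem~\ref{thm:tag}. They come from the following packing bound, which is Sen's tilting argument~\cite{Sen1} in the form with message labels given by Wilde~\cite{W26}. We claim no novelty for it. What matters here is that the POVM is built from the tests alone, without reference to the states.

\begin{theorem}[Packing with Tilted Subspaces]\label{thm:pack}
Let $w=(w_j)_{j\in G}$ range over a product of $g=|G|$ finite sets, and write $S(w,w')=\{j:w_j\ne w'_j\}$. Suppose that a projector $P_{w,S}$ is given for each $w$ and each nonempty $S\subseteq G$, and let $0<\theta<1$. There is a POVM $\{\Lambda_w\}$ such that, for every state $\sigma$ and every $w$,
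\begin{equation}
\Tr\{(I-\Lambda_w)\sigma\}\le\sqrt{g\theta}+2\left(\frac2\theta\right)^g\sum_{S\ne\emptyset}\Tr\{(I-P_{w,S})\sigma\}+4\sum_{w'\ne w}\Tr\{P_{w',S(w,w')}\sigma\}.\label{eq:pack}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:appendix}.
\end{proof}

\section{Entanglement-Assisted Simultaneous Decoding with Dishonest Senders}

We can now prove the main theorem. The encoders permute the shared systems, an operation also used by Wang and Hayashi~\cite{WH}. The tests estimate mutual informations from Young diagrams, following Hayashi's approach to universal coding~\cite{Hay}.

\begin{theorem}[Universal Simultaneous Decoding]\label{thm:main}
Fix $k$, the dimensions of the systems $A_j$, $A'_j$, and $C$, rates $R_1,\dots,R_k\ge0$, and $0<\delta<1$. There is $c>0$ such that, for all sufficiently large $n$, there are encoders and a decoder that depend only on these data and $n$ and have the following properties.

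Sender $j$ shares with the receiver $n$ copies of a state $\phi_j^{A_jA'_j}$ and a private key of at most $\delta n$ bits. She has $\lceil nR_j\rceil$ message bits and encodes by permuting her $n$ systems $A'_j$. For all pure or mixed states $\phi_j$, every channel $\mathcal N$, every honest set $L$, every attack as defined in Section~\ref{sec:model}, and all messages:
\begin{enumerate}
\item The probability that $\hat m_j\notin\{m_j,\bot\}$ for some $j\in L$ is at most $2^{-cn}$.
\item For a state $\tau$ of the dishonest senders' inputs to one channel use, put
\begin{equation}
\rho_\tau^{A_LC}=\mathcal{N}\Bigl(\bigotimes_{j\in L}\phi_j\otimes\tau\Bigr).
\end{equation}
If a set $G\subseteq L$ satisfies
\begin{equation}
R(S)\le\min_\tau I(A_S;C|A_{G\setminus S})_{\rho_\tau}-\delta\qquad\text{for all }S\subseteq G\text{ with }R(S)>0,\label{eq:rates}
\end{equation}
then the probability that $\hat m_j\ne m_j$ for some $j\in G$ is at most $2^{-cn}$.
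\end{enumerate}
\end{theorem}

\begin{proof}
We construct an untagged code and one POVM for each nonempty $G\subseteq[k]$, and then we merge these POVMs. The polynomials $\poly(n)$ and the positive constants below depend only on the data fixed in the first sentence of the theorem.

\emph{The encoders.} Put $s=\lfloor\delta n/(8k)\rfloor$. If $R_j>0$, let $b_j=\lceil nR_j\rceil+s$. A random codebook for sender $j$ assigns an independent uniform permutation $\pi_j(w_j)$ of $[n]$ to each word $w_j\in\{0,1\}^{b_j}$. If $R_j=0$, let $b_j=0$ and assign the identity permutation to the only word. To send $w_j$, the sender permutes her systems by $\pi_j(w_j)^{-1}$.

The state $\phi_j^{\otimes n}$ is invariant under permuting both halves in the same way. The encoding therefore has the same effect as permuting the receiver's systems $A_j^n$ by $\pi_j(w_j)$, and this operation commutes with the channel and the attack. For $G\subseteq L$ and $w=(w_j)_{j\in G}$, the received state on $A_G^nC^n$ is consequently
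\begin{equation}
U_w\,\omega\,U_w^\dagger .\label{eq:received}
\end{equation}
Here $U_w$ permutes $A_j^n$ by $\pi_j(w_j)$ for each $j\in G$, and $\omega$ is the state that the same attack produces when no honest sender permutes anything.

\emph{The tests.} For a system $Y$, let $\Pi_\lambda^Y$ project onto the isotypic subspace of $Y^n$ for the representation of the symmetric group with Young diagram $\lambda$. Let $d_\lambda$ be the dimension of that representation, and let $H(\lambda)$ be the Shannon entropy of $\lambda/n$. At most $\poly(n)$ diagrams occur, and the following bounds are standard~\cite{KW,CM,Har}:
\begin{equation}
d_\lambda\ge\frac{2^{nH(\lambda)}}{\poly(n)},\qquad\Tr\{\Pi_\lambda^Y\}\le\poly(n)\,2^{nH(\lambda)},\qquad\Tr\{\Pi_\lambda^Y\sigma^{\otimes n}\}\le\poly(n)\,2^{-nD(\lambda/n\|\operatorname{spec}\sigma)}.\label{eq:young}
\end{equation}
In the last bound, $\sigma$ is any state, its spectrum is listed in decreasing order, and $D$ is the relative entropy.

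Fix $S\subseteq G$ with $R(S)>0$, and write $Y=A_S$ and $Z=A_{G\setminus S}C$. The projectors $\Pi_\lambda^Y$ and $\Pi_\mu^Z$ commute with all joint permutations of $(YZ)^n$. They therefore commute with $\Pi_\nu^{YZ}$, which is a linear combination of those permutations. Define the projector
\begin{equation}
P_S=\sum_{\lambda,\mu,\nu:\ H(\lambda)+H(\mu)-H(\nu)\ge R(S)+\delta/2}\Pi_\lambda^Y\,\Pi_\mu^Z\,\Pi_\nu^{YZ}.\label{eq:test}
\end{equation}
It commutes with joint permutations. If $R(S)=0$, put $P_S=I$.

\emph{The correct words pass the tests.} We claim that if $G\subseteq L$ satisfies (\ref{eq:rates}), then for every attack and all large $n$,
\begin{equation}
\Tr\{(I-P_S)\omega\}\le2^{-c_1n}.\label{eq:true}
\end{equation}
The argument is a constrained de Finetti reduction~\cite{DSW,LW}. We may assume $R(S)>0$. Let $\mathcal K$ be the compact convex set of the states $\rho_\tau^{YZ}$. The systems $A_j$ are independent in these states, so (\ref{eq:rates}) says that $I(Y;Z)\ge R(S)+\delta$ on $\mathcal K$. By uniform continuity of entropy, there is $\kappa>0$, depending only on $\delta$ and the dimensions, such that $I(Y;Z)_\sigma\ge R(S)+3\delta/4$ whenever $\sigma$ is within trace distance $\kappa$ of $\mathcal K$. Call such a state \emph{near}, and call all other states \emph{far}. Let $\bar\omega$ be the average of $\omega$ over joint permutations.

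If $\sigma$ is near, then $\sigma^{\otimes n}$ can fail the test only if one of $H(\lambda)$, $H(\mu)$, $H(\nu)$ differs from the corresponding entropy of $\sigma$ by more than $\delta/12$. The three measurements commute, so the union bound applies. Together with (\ref{eq:young}), Pinsker's inequality, and uniform continuity of entropy, it gives
\begin{equation}
\Tr\{(I-P_S)\sigma^{\otimes n}\}\le\poly(n)\,2^{-c_0n}.\label{eq:near}
\end{equation}

If $\sigma$ is far, the minimax theorem gives an operator $0\le T\le I$ with $\Tr\{T\sigma\}\ge t+\kappa$, where $t=\max_{\rho\in\mathcal K}\Tr\{T\rho\}$. Measure $\{T,I-T\}$ on each of the $n$ copies of $YZ$ in $\omega$, and condition on the first $i-1$ outcomes. The $i$th copies of the honest states $\phi_j$ are independent of these outcomes and of the dishonest inputs to use $i$. The conditional state of the $i$th copy of $YZ$ is therefore in $\mathcal K$, and it gives the outcome $T$ with probability at most $t$.

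By the Azuma--Hoeffding inequality, the event that $T$ occurs at least $n(t+\kappa/2)$ times has probability at most $\exp(-n\kappa^2/2)$ under $\omega$, and hence also under $\bar\omega$. Its complement has probability at most $\exp(-n\kappa^2/2)$ under $\sigma^{\otimes n}$. Monotonicity of the fidelity $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$ now gives
\begin{equation}
F(\bar\omega,\sigma^{\otimes n})\le2\exp(-n\kappa^2/4).\label{eq:far}
\end{equation}

The state $\bar\omega$ has a purification $\psi$ in the symmetric subspace of $n$ copies of $YZY'Z'$, where $Y'Z'$ is a copy of $YZ$. The projector onto that subspace is $N\int\proj{v}^{\otimes n}\,dv$, where $N\le\poly(n)$ is its dimension and $dv$ is the uniform probability measure on unit vectors. Write $\sigma_v$ for the marginal of $v$ on $YZ$. Applying the projector to $\psi$ and using $|\langle v^{\otimes n}|\psi\rangle|\le F(\bar\omega,\sigma_v^{\otimes n})$, we obtain
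\begin{equation}
\sqrt{\Tr\{(I-P_S)\omega\}}=\|(I-P_S)\psi\|\le N\int F(\bar\omega,\sigma_v^{\otimes n})\sqrt{\Tr\{(I-P_S)\sigma_v^{\otimes n}\}}\ dv .
\end{equation}
For each $v$, either (\ref{eq:near}) or (\ref{eq:far}) makes the integrand exponentially small. This proves (\ref{eq:true}).

\emph{Wrong words fail the tests.} Let $U$ permute the systems $A_j^n$, $j\in S$, independently and uniformly at random, where $R(S)>0$. We claim that every state $\omega$ satisfies
\begin{equation}
\mathbb{E}\Tr\{P_SU\omega U^\dagger\}\le\poly(n)\,2^{-n(R(S)+\delta/2)}.\label{eq:false}
\end{equation}
The left side equals $\Tr\{P_S\xi\}$, where $\xi$ is the average of $\mathbb{E}\,U\omega U^\dagger$ over joint permutations. The state $\xi$ is invariant under permutations of $Y^n$ and under joint permutations, and so also under permutations of $Z^n$. By Schur's lemma, each of its eigenvalues on the range of $\Pi_\lambda^Y\Pi_\mu^Z$ has multiplicity at least $d_\lambda d_\mu$, and is thus at most $1/(d_\lambda d_\mu)$. By (\ref{eq:young}),
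\begin{equation}
\Tr\{\Pi_\lambda^Y\Pi_\mu^Z\Pi_\nu^{YZ}\xi\}\le\frac{\Tr\{\Pi_\nu^{YZ}\}}{d_\lambda d_\mu}\le\poly(n)\,2^{-n(H(\lambda)+H(\mu)-H(\nu))}.
\end{equation}
Summing over the triples in (\ref{eq:test}) proves (\ref{eq:false}).

\emph{A POVM for each group.} Apply Theorem~\ref{thm:pack} to $P_{w,S}=U_wP_SU_w^\dagger$ with $\theta=2^{-c_1n/(2k)}$. Call the result $\{\Lambda_w^G\}$, and put $\Delta_w^G=U_w^\dagger(I-\Lambda_w^G)U_w$. The error probability on the state (\ref{eq:received}) is $\Tr\{\Delta_w^G\omega\}$. The operator $\Delta_w^G$ depends on the codebooks of the senders in $G$, but not on the channel, the shared states, or the attack.

If $w'\ne w$ and $S=S(w,w')$, then $R(S)>0$ and $U_{w'}^\dagger U_w$ is distributed as $U$ in (\ref{eq:false}). For a given $S$ there are at most $2^{nR(S)+k(s+1)}\le2^{nR(S)+\delta n/8+k}$ such $w'$. Hence every state $\omega$ that obeys (\ref{eq:true}) for all nonempty $S\subseteq G$ satisfies
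\begin{equation}
\Tr\{(\mathbb{E}\Delta_w^G)\,\omega\}\le\sqrt{k\theta}+2\cdot4^k\,2^{-c_1n/2}+\poly(n)\,2^{-3\delta n/8}\le2^{-c_2n}\label{eq:mean}
\end{equation}
for large $n$, where the expectation is over the codebooks.

\emph{Short keys.} We adapt Ahlswede's elimination argument~\cite{Ahl} to operators. Draw $M=2^s$ independent codebooks for each sender. A private key $r_j\in\mathbb{Z}_M$ tells sender $j$ which one to use. (A sender of rate zero needs no key.) Let $\bar\Delta_w^G$ be the average of $\Delta_w^G$ over $(r_j)_{j\in G}\in\mathbb{Z}_M^G$.

The matrix Hoeffding inequality~\cite[Theorem~1.3]{Tro} implies that the average of $M$ independent, centered, Hermitian $d\times d$ matrices of norm at most one has an eigenvalue above $\zeta$ with probability at most $d\exp(-M\zeta^2/8)$. Partition $\mathbb{Z}_M^G$ into the cosets of the diagonal subgroup $\{(r,\dots,r)\}$. Within one coset, the $M$ operators $\Delta_w^G$ use disjoint codebooks and are independent. Take $\zeta=2^{-s/3}$. The dimension and the numbers of cosets, groups, and words are all at most $2^{O(n)}$, while $M\zeta^2=2^{s/3}$. For large $n$, a union bound therefore gives a choice of codebooks with
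\begin{equation}
\bar\Delta_w^G\le\mathbb{E}\Delta_w^G+2^{-s/3}I\qquad\text{for all }G\text{ and }w.\label{eq:derand}
\end{equation}
Fix this choice. The attack may depend on the lists of codebooks, but $\omega$ is independent of the honest keys $r_j$. By (\ref{eq:true}), (\ref{eq:mean}), and (\ref{eq:derand}), the POVM for $G$ has error at most $2^{-c_2n}+2^{-s/3}$ for all words and attacks whenever $G\subseteq L$ satisfies (\ref{eq:rates}).

\emph{Merging.} The list for sender $j$ has one entry for each of the $K=2^{k-1}$ groups $G$ containing $j$. That entry reads the keys $(r_i)_{i\in G}$, measures $\{\Lambda_w^G\}$ for the indicated codebooks, and returns $w_j$. Apply Theorem~\ref{thm:tag} with tag length $s$, $b=\max\{1,b_1,\dots,b_k\}$, and $\eta=2bK\,2^{-s/\gamma}$, which is exponentially small in $n$. The tagged code has $\lceil nR_j\rceil$ message bits and at most $3s\le\delta n$ key bits for sender $j$. Both conclusions follow from (\ref{eq:tag1}), (\ref{eq:tag2}), and a union bound over the senders.
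\end{proof}

\subsection{Comparison with the Two-Sender Theorem}

For $k=2$ and $G=L=\{1,2\}$ there is no attack, and (\ref{eq:rates}) approaches the Xu--Wilde pentagon as $\delta\to0$. The keys require no new kind of resource in their setting. If $\phi_j$ is pure and entangled, the two parties can measure $O(\delta n)$ further copies in the Schmidt basis and apply von Neumann's unbiasing rule, which yields a uniform key except with exponentially small probability. If $\phi_j$ is a product state, the pentagon forces $R_j=0$, and no key is needed. Theorem~\ref{thm:main} therefore contains Theorem~4 of Ref.~\cite{XW}.

The same decoder remains useful when the rates lie outside the pentagon of the actual channel. For example, $G=\{1\}$ shows that the first message is recovered whenever $R_1\le I(A_1;C)-\delta$, however large $R_2$ is. Also, states of the form $\phi_j=\sum_xp_j(x)\proj{x}\otimes\sigma_{j,x}$ give a version of the theorem in which shared randomness replaces entanglement.

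\section{Capacity Regions with Dishonest Senders}

Let $\mathcal F$ be any family of pairs $(\mathcal N,L)$, where the channels have common input and output systems and every sender is honest in at least one pair. A tuple $R$ of nonnegative rates is \emph{achievable for $\mathcal F$} if, for every $\epsilon>0$ and all large $n$, there are a code with at least $n(R_j-\epsilon)$ message bits for sender $j$ and a decoder with the following property. For every $(\mathcal N,L)\in\mathcal F$, all messages, and every oblivious attack, all honest messages are recovered with probability at least $1-\epsilon$. The state that each sender shares with the receiver is unrestricted. The \emph{capacity region} is the set of achievable tuples, which is closed.

\begin{theorem}[Capacity Region]\label{thm:cap}
The capacity region of $\mathcal F$ is the closure of the set of tuples $R\ge0$ for which there are $\ell\ge1$ and states $\phi_j$ on $A_jA_j'^{\,\ell}$ such that
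\begin{equation}
\ell R(S)\le I(A_S;C^\ell|A_{L\setminus S})_{\mathcal{N}^{\otimes\ell}(\bigotimes_{j\in L}\phi_j\otimes\tau)}\label{eq:cap}
\end{equation}
for all $(\mathcal N,L)\in\mathcal F$, all $S\subseteq L$, and all states $\tau$ of the dishonest inputs to $\ell$ uses.
\end{theorem}

\begin{proof}
Suppose that $R$ satisfies (\ref{eq:cap}), and let $0<\alpha<1$. For a small enough $\delta$, the rates $(1-\alpha)\ell R_j$ satisfy (\ref{eq:rates}) for $\mathcal N^{\otimes\ell}$ and $G=L$, for every pair in $\mathcal F$. An oblivious attack on $n\ell$ uses of $\mathcal N$ is an attack on $n$ uses of $\mathcal N^{\otimes\ell}$. Theorem~\ref{thm:main} thus gives one code and one decoder for the whole family, and we let $\alpha\to0$.

Conversely, take a code of blocklength $n$ with $b_j$ message bits for sender $j$ and error at most $\epsilon$. Choose the messages $M_j$ independently and uniformly. Let $A_j$ consist of $M_j$ and the receiver's share for sender $j$, and let $\phi_j$ be the state of $A_jA_j'^{\,n}$ after honest encoding. Consider the attack that discards the dishonest shares and sends $\tau$. The receiver's shares for the dishonest senders are then independent of all the remaining systems. Fano's inequality and data processing give
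\begin{equation}
(1-\epsilon)\sum_{j\in S}b_j-1\le I(A_S;A_{L\setminus S}C^n)=I(A_S;C^n|A_{L\setminus S}).
\end{equation}
Here we used that the messages are independent of the receiver's shares and that the $A_j$ are independent. By the chain rule, the right side is nondecreasing in $S$. The rates $\max\{0,((1-\epsilon)b_j-1)/n\}$ therefore satisfy (\ref{eq:cap}) with $\ell=n$. The set described in the theorem is closed under lowering rates, so letting $n\to\infty$ and $\epsilon\to0$ completes the proof.
\end{proof}

When $\mathcal F$ consists of a single pair $(\mathcal N,[k])$, this is the known regularized formula~\cite{HDW,Shi}. At the other extreme, when no sender is trusted, the regularization can be removed.

\begin{corollary}[No Trusted Sender]\label{cor:box}
Fix a channel $\mathcal N$, and let $\mathcal F$ consist of the pairs $(\mathcal N,L)$ for all nonempty $L\subseteq[k]$. The capacity region is the box $\prod_j[0,\Gamma_j]$, where
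\begin{equation}
\Gamma_j=\max_{\phi_j}\min_\tau I(A_j;C)_{\mathcal N(\phi_j\otimes\tau)},
\end{equation}
the state $\phi_j^{A_jA'_j}$ is pure, and $\tau$ is a state of all the other inputs to one use. The region is unchanged if attacks may read the environment.
\end{corollary}

\begin{proof}
Choose an optimal $\phi_j$ for every $j$. For any $L$ containing $j$, the marginal of $\rho_\tau$ on $A_jC$ has the form $\mathcal N(\phi_j\otimes\tau')$. Theorem~\ref{thm:main}, applied to each of the sets $G=\{j\}$, gives achievability against all attacks.

For the converse, take $L=\{j\}$ and the oblivious attack $\tau^{\otimes n}$. Sender $j$ then faces the memoryless channel $\mathcal N(\,\cdot\otimes\tau)$, whose entanglement-assisted capacity is $\max_{\phi_j}I(A_j;C)$~\cite{BSST}. So $R_j\le\min_\tau\max_{\phi_j}I(A_j;C)$. This mutual information is continuous, concave in the marginal $\phi_j^{A'_j}$, and convex in $\tau$. The minimax theorem shows that the bound equals $\Gamma_j$.
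\end{proof}

For classical inputs, every family has a single-letter region. This extends the classical formula of Ref.~\cite{SBDP} to quantum outputs, and the compound formula of Ref.~\cite{HC} to any number of possibly dishonest senders.

\begin{corollary}[Classical Inputs]
Suppose that every channel in $\mathcal F$ measures each input $A'_j$ in a fixed basis, common to the family, and prepares an output depending on the results $X_1,\dots,X_k$. The capacity region is the closure of the set of tuples $R\ge0$ for which there are a uniform random variable $Q$ on a finite set and distributions $p_j(x_j|q)$ such that
\begin{equation}
R(S)\le\min_{\tilde p}I(X_S;C|X_{L\setminus S}Q)\qquad\text{for all }(\mathcal N,L)\in\mathcal F\text{ and }S\subseteq L.\label{eq:cq}
\end{equation}
Here the inputs have conditional distribution $\tilde p(x_{[k]\setminus L}|q)\prod_{j\in L}p_j(x_j|q)$ given $Q=q$. Private shared randomness suffices to achieve the region.
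\end{corollary}

\begin{proof}
Let $Q$ be uniform on $[\ell]$. For achievability, let $\phi_j$ consist of two copies of a classical string $X_j^\ell$ whose letters are independent, with distributions $p_j(\cdot|q)$ for $q\in[\ell]$. For any $\tau$, independence of the letters and data processing give
\begin{equation}
I(X_S^\ell;X_{L\setminus S}^\ell C^\ell)\ge\sum_{q=1}^\ell I(X_{S,q};X_{L\setminus S,q}C_q).
\end{equation}
The right side is $\ell I(X_S;C|X_{L\setminus S}Q)$, where $\tilde p(\cdot|q)$ is the distribution obtained by measuring the $q$th marginal of $\tau$. Thus (\ref{eq:cq}) implies (\ref{eq:cap}), and the resulting code uses only classical shared states.

Conversely, suppose that states $\phi_j$ satisfy (\ref{eq:cap}). Let $X_j^\ell$ be the result of measuring $A_j'^{\,\ell}$, and let $p_j(\cdot|q)$ be the distribution of its $q$th letter. Given $\tilde p$, take the classical product state $\tau=\bigotimes_q\tilde p(\cdot|q)$. Each $A_j$ can be prepared from $X_j^\ell$, and the outputs are in a product state given $X_L^\ell$. Data processing and strong subadditivity give
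\begin{equation}
I(A_S;C^\ell|A_{L\setminus S})\le I(X_S^\ell;C^\ell|X_{L\setminus S}^\ell)\le\sum_{q=1}^\ell I(X_{S,q};C_q|X_{L\setminus S,q}).
\end{equation}
Since $\tilde p$ was arbitrary, (\ref{eq:cq}) follows.
\end{proof}

\section{Conclusion}

For finite-dimensional memoryless channels and a fixed number of senders, short private keys make it possible to decode simultaneously without knowing the channel or trusting the senders. Tags make each honest word the only acceptable one that the decoding procedure is likely to find, and repeated repair keeps a dishonest sender's outcome from spoiling the others. The resulting decoder reaches the Xu--Wilde region when everyone is honest. Applied to blocks of channel uses, it reaches the capacity region against oblivious attacks.

Some questions remain. We have not optimized the dependence of the tag length on $k$, which would matter if the number of senders grew with the blocklength. We do not know whether reading the environment can shrink the region of Theorem~\ref{thm:cap}, although it cannot in the case of Corollary~\ref{cor:box}. It would also be interesting to treat unassisted communication without keys, and to extend the results to the bosonic channel of Ref.~\cite{XW} with an energy constraint on the dishonest senders.

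\appendix

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
For each $j\in G$, introduce a label space with an orthonormal basis consisting of a vector $\ket{*}$ and one vector $\ket{a}$ for each value $a$ of $w_j$. Define
\begin{equation}
\ket{v_a}=\sqrt{1-\theta}\,\ket{*}+\sqrt\theta\,\ket{a},\qquad\ket{u_{w,S}}=\bigotimes_{j\in S}\ket{*}\otimes\bigotimes_{j\notin S}\ket{v_{w_j}},\qquad\ket{v_w}=\ket{u_{w,\emptyset}},
\end{equation}
and let $F_w=\bigotimes_j(\proj{*}+\proj{w_j})$. For fixed $w$, the Gram matrix of the vectors $u_{w,S}$, $S\subseteq G$, is the $g$th tensor power of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $\sqrt{1-\theta}$. Its least eigenvalue is $(1-\sqrt{1-\theta})^g\ge(\theta/2)^g$.

Let $B_w$ map a tuple $(y_S)_{S\ne\emptyset}$, with $y_S$ in the range of $I-P_{w,S}$, to $\sum_Sy_S\otimes u_{w,S}$. Let $J_w$ project onto the range of $B_w$. The Gram bound gives $B_w^\dagger B_w\ge(\theta/2)^gI$, and therefore
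\begin{equation}
J_w\le(2/\theta)^gB_wB_w^\dagger=(2/\theta)^g\sum_{S\ne\emptyset}(I-P_{w,S})\otimes\proj{u_{w,S}}.
\end{equation}
Since $J_w\le I\otimes F_w$, the operator $T_w=I\otimes F_w-J_w$ is a projector. Put $\sigma_w=\sigma\otimes\proj{v_w}$. As $F_wv_w=v_w$,
\begin{equation}
\Tr\{(I-T_w)\sigma_w\}=\Tr\{J_w\sigma_w\}\le(2/\theta)^g\sum_{S\ne\emptyset}\Tr\{(I-P_{w,S})\sigma\}.\label{eq:app1}
\end{equation}

For $w'\ne w$ and $S=S(w,w')$, we have $F_{w'}v_w=(1-\theta)^{|S|/2}u_{w',S}$. Moreover, $T_{w'}=T_{w'}(I\otimes F_{w'})$, and $T_{w'}$ annihilates $(I-P_{w',S})y\otimes u_{w',S}$ for every vector $y$. It follows that $\|T_{w'}(y\otimes v_w)\|\le\|P_{w',S}\,y\|$, and hence
\begin{equation}
\Tr\{T_{w'}\sigma_w\}\le\Tr\{P_{w',S}\,\sigma\}.\label{eq:app2}
\end{equation}

Let $\Lambda'_w=(\sum_{w'}T_{w'})^{-1/2}\,T_w\,(\sum_{w'}T_{w'})^{-1/2}$, with inverses taken on the support. The Hayashi--Nagaoka inequality~\cite{HN} gives
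\begin{equation}
I-\Lambda'_w\le2(I-T_w)+4\sum_{w'\ne w}T_{w'}.\label{eq:app3}
\end{equation}
To measure $\{\Lambda_w\}$, prepare the labels in the state $\ket{*}^{\otimes g}$ and measure $\{\Lambda'_w\}$, assigning the remaining outcome arbitrarily. The trace distance between $\ket{*}^{\otimes g}$ and $\ket{v_w}$ is $\sqrt{1-(1-\theta)^g}\le\sqrt{g\theta}$. So $\Tr\{(I-\Lambda_w)\sigma\}\le\sqrt{g\theta}+\Tr\{(I-\Lambda'_w)\sigma_w\}$, and (\ref{eq:app1})--(\ref{eq:app3}) give (\ref{eq:pack}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ahl} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 44:159--175, 1978.

\bibitem{Bel} P.~Belzig. Fully quantum arbitrarily varying channel coding for entanglement-assisted communication. In \emph{Proc. IEEE ISIT}, 2024.

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26:1510--1523, 1997.

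\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. \emph{IEEE Trans. Inf. Theory}, 48:2637--2655, 2002.

\bibitem{BGW} M.~Berta, H.~Gharibyan, and M.~Walter. Entanglement-assisted capacities of compound quantum channels. \emph{IEEE Trans. Inf. Theory}, 63, 2017.

\bibitem{BDNW} H.~Boche, C.~Deppe, J.~N\"otzel, and A.~Winter. Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy. In \emph{Proc. IEEE ISIT}, 2018.

\bibitem{BJK} H.~Boche, G.~Jan{\ss}en, and S.~Kaltenstadler. Entanglement-assisted classical capacities of compound and arbitrarily varying quantum channels. \emph{Quantum Inf. Process.}, 16, 2017.

\bibitem{CD} M.~Cai and C.~Deppe. Quantum Byzantine multiple access channels. Preprint, 2025.

\bibitem{CDS} M.~Cai, C.~Deppe, and N.~Sangwan. Communication with adversarial users: Byzantine models in multi-user information theory. 2026. arXiv:2611.01678.

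\bibitem{CMSZ} A.~Chiesa, F.~Ma, N.~Spooner, and M.~Zhandry. Post-quantum succinct arguments: breaking the quantum rewinding barrier. In \emph{Proc. IEEE FOCS}, 2021.

\bibitem{CM} M.~Christandl and G.~Mitchison. The spectra of quantum states and the Kronecker coefficients of the symmetric group. \emph{Commun. Math. Phys.}, 261:789--797, 2006.

\bibitem{DSW} R.~Duan, S.~Severini, and A.~Winter. On zero-error communication via quantum channels in the presence of noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 62, 2016.

\bibitem{FL} M.~Feder and A.~Lapidoth. Universal decoding for channels with memory. \emph{IEEE Trans. Inf. Theory}, 44:1726--1745, 1998.

\bibitem{Har} A.~W. Harrow. \emph{Applications of coherent classical communication and the Schur transform to quantum information theory}. PhD thesis, MIT, 2005.

\bibitem{HLM} A.~W. Harrow, C.~Y.-Y. Lin, and A.~Montanaro. Sequential measurements, disturbance and property testing. In \emph{Proc. ACM-SIAM SODA}, 2017.

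\bibitem{Hay} M.~Hayashi. Universal coding for classical-quantum channel. \emph{Commun. Math. Phys.}, 289:1087--1098, 2009.

\bibitem{HC} M.~Hayashi and N.~Cai. Universal classical-quantum superposition coding and universal classical-quantum multiple access channel coding. 2020. arXiv:2011.00410.

\bibitem{HN} M.~Hayashi and H.~Nagaoka. General formulas for capacity of classical-quantum channels. \emph{IEEE Trans. Inf. Theory}, 49:1753--1768, 2003.

\bibitem{HDW} M.-H. Hsieh, I.~Devetak, and A.~Winter. Entanglement-assisted capacity of quantum multiple-access channels. \emph{IEEE Trans. Inf. Theory}, 54:3078--3090, 2008.

\bibitem{KW} M.~Keyl and R.~F. Werner. Estimating the spectrum of a density operator. \emph{Phys. Rev. A}, 64:052311, 2001.

\bibitem{LW} C.~Lancien and A.~Winter. Flexible constrained de Finetti reductions and applications. \emph{J. Math. Phys.}, 58, 2017.

\bibitem{Lan} M.~Langberg. Private codes or succinct random codes that are (almost) perfect. In \emph{Proc. IEEE FOCS}, 2004.

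\bibitem{MW} C.~Marriott and J.~Watrous. Quantum Arthur--Merlin games. \emph{Comput. Complexity}, 14:122--152, 2005.

\bibitem{SBDP} N.~Sangwan, M.~Bakshi, B.~K. Dey, and V.~M. Prabhakaran. Byzantine multiple access channels, Part I: Reliable communication. \emph{IEEE Trans. Inf. Theory}, 70, 2024.

\bibitem{Sen1} P.~Sen. Unions, intersections and a one-shot quantum joint typicality lemma. \emph{S\=adhan\=a}, 46, 2021.

\bibitem{Sen2} P.~Sen. Inner bounds via simultaneous decoding in quantum network information theory. 2018. arXiv:1806.07276.

\bibitem{Shi} H.~Shi, M.-H. Hsieh, S.~Guha, Z.~Zhang, and Q.~Zhuang. Entanglement-assisted capacity regions and protocol designs for quantum multiple-access channels. 2021. arXiv:2101.12173.

\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{Unr} D.~Unruh. Quantum proofs of knowledge. In \emph{Proc. EUROCRYPT}, 2012.

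\bibitem{WH} K.~Wang and M.~Hayashi. Permutation enhances classical communication assisted by entangled states. \emph{IEEE Trans. Inf. Theory}, 67, 2021.

\bibitem{WC} M.~N. Wegman and J.~L. Carter. New hash functions and their use in authentication and set equality. \emph{J. Comput. Syst. Sci.}, 22:265--279, 1981.

\bibitem{W26} M.~M. Wilde. Quantum simultaneous decoding via pretty-good measurements of tilted states. 2026. arXiv:2610.15955.

\bibitem{XW} S.~C. Xu and M.~M. Wilde. Sequential, successive, and simultaneous decoders for entanglement-assisted classical communication. 2011. arXiv:1107.1347.

\end{thebibliography}

\end{document}
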